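# A Test for the Existence of Moments for GARCH Processes of Unknown or Infinite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Available root-$n$ tests for the existence of moments of returns presuppose a correctly specified finite-dimensional volatility model. We show that the lag structure need not be specified. We consider finite-variance ARCH($\infty$) processes with unknown innovation law and arbitrary non-negative coefficients of order $O(j^{-1-d})$, where $d>0$ may be arbitrarily small. For every $m\ge2$ we construct a test for the finiteness of the moment of order $2m$. Its asymptotic size is correct uniformly over this nonparametric class, and it detects alternatives at the optimal distance $n^{-1/2}$. The result is specific to moments of order four and higher: the sum of the coefficients, which governs the second moment, cannot be estimated faster than $n^{-d/(1+2d)}$.

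## 1 Introduction

Whether returns have a finite fourth moment determines which statistical tools may be applied to them. Tail index estimators such as that of Hill (1975) address the question without a volatility model, but they use a vanishing fraction of the sample and converge slowly. A model restores the parametric rate. For GARCH processes of given order, Ling and McAleer (2002) characterize the existence of even moments by the spectral radius of an expected Kronecker power. Heinemann (2019) and Francq and Zakoïan (2022) turn such conditions into tests, and Francq and Zakoïan (2024) treat real orders in a class of nonlinear models. In all these tests the volatility dynamics are known up to a finite-dimensional parameter. A rejection may therefore reflect an infinite moment or merely a wrong lag structure.

This paper shows that the parametric rate survives when the lag structure is left free. We assume only that the ARCH($\infty$) coefficients satisfy $0\le b_j=O(j^{-1-d})$ for some $d>0$ and sum to less than one. This covers finite-variance GARCH processes of every order, with zero or unidentified parameters allowed. It also covers the finite-variance members of hyperbolic families such as that of Davidson (2004).

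The usual arguments do not reach this class. The theory of long autoregressions (Berk, 1974; Lewis and Reinsel, 1985) works with $q$ lags such that $q^3/n\to0$ and $\sqrt n\sum_{j>q}b_j\to0$, which requires $d>3/2$. Even for parametric ARCH($\infty$) models, the central limit theorem of Robinson and Zaffaroni (2006) assumes $d>1/2$. Moreover, at the boundary of the fourth-moment hypothesis the regressors $\epsilon_{t-j}^2$ have infinite variance. Our starting point is that the criterion for a moment of order four or higher has a bounded second derivative with respect to the $\ell^2$ norm of the coefficients. Omitted lags then cause a bias of order $q^{-1-2d}$ instead of $q^{-d}$, and fewer than $\sqrt n$ lags suffice. That a sieve bias can be a product of two approximation errors is a known principle (Newey, 1994; Chen and Shen, 1998). The work lies in establishing it for this functional and these heavy-tailed regressors.

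Section 2 introduces the model and the criterion. Section 3 presents the estimator and its limit distribution, which is the main result. Section 4 derives the test and two lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model

The returns follow

$$
\epsilon_t=\sigma_t\eta_t,\qquad \sigma_t^2=\omega+\sum_{j\ge1}b_j\epsilon_{t-j}^2,\qquad t\in\mathbb Z. \tag{2.1}
$$

We write $R_t=\epsilon_t^2$, $\xi_t=\eta_t^2$ and $\mu_k=\mathbb E[\xi_t^k]$. Fix an integer $m\ge2$ and constants $d\in(0,1)$ and $L>1$. Put $\mu=(\mu_2,\dots,\mu_m)$, and $c_x=(1+|x|)^{-1-d}$ for real $x$.

**Assumption 1.** (Volatility process) $L^{-1}\le\omega\le L$, $\;0\le b_j\le Lc_j$ for all $j$, and $\sum_jb_j\le1-L^{-1}$.

**Assumption 2.** (Innovation process) The $\eta_t$ are i.i.d. with $\mathbb E[\eta_t^2]=1$ and $\mathbb E|\eta_t|^{4m+1/L}\le L$. The covariance matrix of $(\xi_t,\dots,\xi_t^m)$ has smallest eigenvalue at least $L^{-1}$.

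Let $\mathcal P$ be the class of models satisfying both assumptions. The procedure below uses $d$ but not $L$. Every finite-variance GARCH process satisfies Assumption 1 for every $d$ once $L$ is large. Assumption 2 is a uniform version of the requirement that $\eta_t$ has slightly more than $4m$ moments and $\xi_t$ takes more than $m$ values.

Define the impulse responses by

$$
Z_{s,s}=1,\qquad Z_{s,t}=\xi_t\sum_{j=1}^{t-s}b_jZ_{s,t-j}\quad(t>s),\qquad Z_h=Z_{0,h}. \tag{2.2}
$$

We observe $\epsilon_1,\dots,\epsilon_n$ from the stationary solution (Giraitis, Kokoszka and Leipus, 2000), which is given by

$$
R_t=\omega\sum_{s\le t}\xi_sZ_{s,t}. \tag{2.3}
$$

The Kronecker criterion is unavailable at infinite order, so we use a scalar one. A *chain* is a non-empty finite set $I=\{t_1<\dots<t_l\}$ of positive integers. Its weight is $b(I)=b_{t_1}b_{t_2-t_1}\cdots b_{t_l-t_{l-1}}$. Thus, for $h\geq1$, $Z_h$ is the sum of $b(I)\prod_{t\in I}\xi_t$ over the chains with maximum $h$. An $m$-tuple of chains is *closed* if the chains have the same maximum and no other point lies in all of them. With $n(t)$ the number of chains containing $t$, and $\mu_0=\mu_1=1$, set

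$$
T=T_m(b,\mu)=\sum_{(I_1,\dots,I_m)\text{ closed}}\ \prod_{i=1}^mb(I_i)\prod_{t\ge1}\mu_{n(t)}. \tag{2.4}
$$

Closed tuples are taken from Maillard and Wintenberger (2022). In a more general recursion, they obtain an exact criterion from pairs and necessary conditions from larger tuples. For (2.1) the condition is also sufficient.

**Proposition 1.** *Suppose $b_j\ge0$, $\sum_jb_j<1$, $\mu_1=1$ and $\mu_m<\infty$. Then $\mathbb E[\epsilon_t^{2m}]<\infty$ if and only if $T<1$. If $T\le1$, then $\mathbb E|\epsilon_t|^{2u}<\infty$ for all $0<u<m$.*

**Example 1.** Formula (2.4) with $m=1$ gives $T_1=\sum_jb_j$. For $m=2$, let $\sum_{h\ge0}g_hz^h=(1-\sum_jb_jz^j)^{-1}$. Then

$$
T_2=\mu_2\Big(1-\frac1{\sum_{h\ge0}g_h^2}\Big),
$$

and $T_2<1$ is the fourth-moment condition of Giraitis and Surgailis (2002). For a GARCH(1,1) process, $T_2=\mu_2\alpha^2/(1-\beta^2-2\alpha\beta)$.

The next result is the analytic basis of the paper. We write $|\cdot|_p$ for the $\ell^p$ norm, and $|\cdot|$ for the Euclidean norm and the associated operator norm.

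**Theorem 1.** *(Smoothness)* *Let $(b^0,\mu^0)$ belong to a model in $\mathcal P$ with $T_m(b^0,\mu^0)\le1$. There are a convex neighborhood $\mathscr V$ of $(b^0,\mu^0)$ in $\ell^1\times\mathbb R^{m-1}$ and a constant $C$ such that, on $\mathscr V$, the series (2.4) converges absolutely and is twice differentiable, with*

$$
|DT_m[v]|\le C|v|,\qquad |D^2T_m[v,v]|\le C|v|^2\qquad\text{for all }v\in\ell^1\times\mathbb R^{m-1}.
$$

*At the points of $\mathscr V$ with $0\le b_j\le Lc_j$ for all $j$, one also has $|\partial T_m/\partial b_j|\le Cc_j$.*

The bounds are in $\ell^2$ although the neighborhood is taken in $\ell^1$. The theorem fails for $m=1$, where $\partial T_1/\partial b_j=1$ at every lag.

## 3 Estimation

We fit a long ARCH model by self-weighted least squares, in the spirit of Horváth and Liese (2004) and Ling (2007). Put

$$
q=\lceil n^{1/(2+2d)}\rceil,\qquad Q=\lceil n/\log n\rceil,\qquad U_t=1+\sum_{j=1}^Qc_jR_{t-j}.
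$$

For a sequence $f_t$, let $\langle f\rangle$ be its average over $t=Q+1,\dots,n$.

**Algorithm 1.** *(Self-weighted long regression)*

1. Set $y_t=R_t/U_t$, $\;w_t=(1,R_{t-1},\dots,R_{t-q})'/U_t$ and $\hat J=\langle ww'\rangle+n^{-1}I$. Compute
$$\hat\theta=(\hat\omega,\hat b_1,\dots,\hat b_q)'=\hat J^{-1}\langle wy\rangle,$$
and put $\hat b_j=0$ for $j>q$.

2. Set $\hat x_t=\min(|\hat\theta'w_t|,\log n)$ and $\hat\mu_k=\langle y^k\rangle/\langle\hat x^k\rangle$ for $k=2,\dots,m$. The statistic is
$$\hat T_n=T_m(\hat b,\hat\mu).$$

3. With derivatives evaluated at $(\hat b,\hat\mu)$, let $\hat\gamma=(0,\partial T_m/\partial b_1,\dots,\partial T_m/\partial b_q)'$ and $\hat\lambda_k=(\partial T_m/\partial\mu_k)/\langle\hat x^k\rangle$. Compute
$$\hat\Gamma=\hat\gamma-\sum_{k=2}^mk\hat\lambda_k\hat\mu_k\langle\hat x^{k-1}w\rangle,\qquad\hat\phi_t=\hat\Gamma'\hat J^{-1}w_t,$$
$$\hat\zeta_t=\hat\phi_t(y_t-\hat x_t)+\sum_{k=2}^m\hat\lambda_k(y_t^k-\hat\mu_k\hat x_t^k),\qquad\hat\varsigma_n^2=\langle\hat\zeta^2\rangle.$$

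No sign constraints are imposed on $\hat b$. If a denominator vanishes or one of the series fails to converge absolutely, we set $\hat T_n=\infty$ and $\hat\varsigma_n=1$.

To obtain uniform statements we allow the model, and hence $T$, to depend on $n$.

**Theorem 2.** *(Asymptotic distribution)* *For every sequence of models in $\mathcal P$ with $\limsup T\le1$, we have $\sqrt n(\hat T_n-T)=O_p(1)$. If also $\liminf T>0$, there are constants $\varsigma_n$, bounded away from zero and infinity, such that*

$$
\frac{\sqrt n(\hat T_n-T)}{\varsigma_n}\overset d\to N(0,1),\qquad\frac{\hat\varsigma_n}{\varsigma_n}\overset p\to1.
$$

*Remark 1.* The omitted lags can carry a total weight of order $q^{-d}$, which is much larger than $n^{-1/2}$. Their mean effect is absorbed by the intercept, on which $T$ does not depend. The proof shows that all remaining bias is of order $q^{-1-2d}$, up to a factor $n^\delta$ with $\delta>0$ arbitrary.

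## 4 Test for the Existence of Moments

As in Heinemann (2019), we test the closure of the hypothesis that $\mathbb E[\epsilon_t^{2m}]$ is finite:

$$
\bar H_0:T\le1\qquad\text{against}\qquad\bar H_1:T>1.
$$

Let $\check b_j=|\hat b_j|$ for $j\le\log n$ and $\check b_j=0$ otherwise. Let $\Phi$ be the standard normal distribution function. For $\alpha\in(0,1/2)$, we reject $\bar H_0$ when

$$
\sqrt n(\hat T_n-1)>\hat\varsigma_n\Phi^{-1}(1-\alpha)\qquad\text{or}\qquad T_m(\check b,\hat\mu)>1+\frac1{\log n}. \tag{4.1}
$$

The second condition is asymptotically irrelevant under $\bar H_0$. It provides power against distant alternatives, to which Theorem 2 does not apply.

**Theorem 3.** *(Size and power)* *The test (4.1) has the following properties.*

*(i) $\limsup_n\sup\{\mathbb P[\text{reject}]:\text{models in }\mathcal P\text{ with }T\le1\}\le\alpha$.*

*(ii) Along any sequence in $\mathcal P$ with $\sqrt n(T-1)\to h\in\mathbb R$,*
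$$\mathbb P[\text{reject}]=\Phi\big(h/\varsigma_n-\Phi^{-1}(1-\alpha)\big)+o(1).$$
*In particular, the rejection probability tends to $\alpha$ on the boundary $T=1$.*

*(iii) If $h_n\to\infty$, then $\inf\{\mathbb P[\text{reject}]:\text{models in }\mathcal P\text{ with }T\ge1+h_n/\sqrt n\}\to1$.*

The rate in (iii) cannot be improved, and Theorem 2 has no counterpart for the second-moment criterion.

**Proposition 2.** *Let $L$ be sufficiently large.*

*(i) If $h_n\downarrow0$, no test of asymptotic level $\alpha$ on $\mathcal P$ has asymptotic power above $\alpha$ against the Gaussian ARCH(1) models with $\omega=1$ and $T=1+h_n/\sqrt n$.*

*(ii) There is $\kappa>0$ such that, for all large $n$, every estimator $\tilde B$ satisfies*

$$
\sup\ \mathbb P\Big[\big|\tilde B-\textstyle\sum_jb_j\big|\ge\kappa n^{-d/(1+2d)}\Big]\ge\frac14,
$$

*where the supremum is over the Gaussian models in $\mathcal P$ with $T<1$.*

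## 5 Concluding Remarks

For testing the existence of the fourth or a higher even moment, ignorance of the lag structure does not change the attainable rate. This holds under arbitrarily slow hyperbolic decay, although the persistence of volatility can then be estimated only at a slow nonparametric rate.

We have assumed a finite variance and slightly more than $4m$ moments of the innovations, and we have treated even orders only. The weights are chosen for robustness, and we do not claim that $\varsigma_n^2$ is the smallest possible variance. The results are asymptotic, and the finite-sample behavior of the test remains to be studied.

## Appendix A: Auxiliary Results and Proofs

Throughout, $\|\cdot\|_u$ is the $L^u$ norm, $\mathcal F_t=\sigma(\xi_s:s\le t)$, and $*$ denotes convolution. Constants $C$ do not depend on $n$ or on lags. We often use $c*c\le Cc$.

For a finite sum $M$ of martingale differences with sum of squares $[M]$, Burkholder (1966) gives

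$$
\|M\|_s\le C_s\|[M]^{1/2}\|_s\quad(s>1),\qquad x\,\mathbb P\big[[M]^{1/2}>x\big]\le C\,\mathbb E|M|.
$$

For martingale differences $M_k$ with values in $\ell^p$, where $1<u\le2\le p<\infty$, Pisier (1975) gives

$$
\mathbb E\Big|\sum_kM_k\Big|_p^u\le C_{u,p}\sum_k\mathbb E|M_k|_p^u. \tag{A.1}
$$

### A.1 The criterion

Let $S_H=\sum_{h=0}^HZ_h$ and $S=S_\infty$. Reversing time in (2.3) shows that $R_0$ has the law of $\omega\xi_0S$.

*Proof of Proposition 1.* We compare $S$ with $Z^{\max}=\sup_hZ_h$, as Junk and Lacoin (2024) do for directed polymers. Let $a_h=\mathbb E[Z_h^m]$, and let $f_k$ be the part of (2.4) with common maximum $k$. Splitting a tuple of chains at its first common point gives $a_h=\sum_{k=1}^hf_ka_{h-k}$ for $h\ge1$. Hence $\sum_ha_h=\sum_{l\ge0}T^l$. If $T\ge1$, then $\mathbb E[S^m]\ge\sum_ha_h=\infty$. If $T<1$, then $\|Z^{\max}\|_m<\infty$.

Suppose $T\le1$. By induction $a_h\le1$. For $x\geq1$, let $\tau$ be the first $h$ with $Z_h>x$, and put $p_k=\mathbb E[Z_k^m;\tau=k]$. Since $Z_h\ge Z_kZ_{k,h}$, we have $a_h\ge\sum_{k=1}^hp_ka_{h-k}$. Taking generating functions gives $\sum_kp_kz^k\le1$ for $0<z<1$. So $\mathbb P[Z^{\max}>x]\le x^{-m}$, and $\|Z^{\max}\|_u<\infty$ for $u<m$.

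It remains to show that $\|Z^{\max}\|_s<\infty$ implies $\|S\|_s<\infty$ for $1<s\le m$. Put $B=\sum_jb_j$ and $P_h=\mathbb E[Z_h|\mathcal F_{h-1}]$. Then $P_h\le Z^{\max}$ and $\sum_{h=1}^HP_h\le BS_H$. Therefore $(1-B)S_H\le1+M$, where $M=\sum_{h=1}^H(Z_h-P_h)$ satisfies $[M]\le2Z^{\max}S_H$. Burkholder's inequality and Cauchy–Schwarz yield

$$
(1-B)\|S_H\|_s\le1+C\|Z^{\max}\|_s^{1/2}\|S_H\|_s^{1/2}.
$$

This bounds $\|S_H\|_s$ uniformly in $H$. ∎

**Lemma 1.** *Let $s\ge1$ and $0\le b_j\le Lc_j$. Let the $\xi_t\ge0$ be i.i.d., with any mean and with $\|\xi_0\|_s<\infty$. Put $W_k=\sum_{h=0}^kZ_h\sum_{j>k-h}b_j$.*

*(i) If $\|S\|_s<\infty$, then $\|W_k\|_s\to0$.*

*(ii) If $\|\xi_0\|_s\|W_k\|_s\le1/2$ for some $k$, then $\|Z_h\|_s\le Cc_h$ for all $h$. The constant depends only on $k,d,L,s$ and a bound for $\|\xi_0\|_s$.*

*Proof.* Part (i) is dominated convergence. For (ii), split a chain at its first point $i>k$:

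$$
Z_h=\sum_{i=k+1}^hV_i\,\xi_iZ_{i,h}\quad(h>k),\qquad V_i=\sum_{l=0}^kZ_lb_{i-l}.
$$

The $V_i$ are independent of the $\xi_iZ_{i,h}$ and sum to $W_k$. Sum over $h\le H$ and apply Minkowski's inequality given $\mathcal F_k$. This gives $\|S_H\|_s\le\|S_k\|_s+\frac12\|S_H\|_s$, so $\|S\|_s\le C$.

Now split the displayed sum at $i=h/4$. For $i>h/4$ we have $V_i\le CS_kc_h$, and $\|\sum_{i\le h}\xi_iZ_{i,h}\|_s\le\|\xi_0\|_s\|S\|_s$ by time reversal. Hence

$$
\|Z_h\|_s\le\tfrac12\max_{3h/4\le l<h}\|Z_l\|_s+Cc_h.
$$

In this range $c_l\le\frac{16}9c_h$, so induction proves the claim. ∎

*Proof of Theorem 1.* We first pass to a strictly subcritical model. The functions $1,\xi,\dots,\xi^m$ are linearly independent under the given law. So there is a bounded $\psi$ with $\mathbb E[\psi(\xi)\xi^k]=0$ for $0\le k<m$ and $\mathbb E[\psi(\xi)\xi^m]=1$. Reweighting the law by $1-\delta_0\psi$, with $\delta_0$ small, gives a variable $\xi^-$ with the same moments below order $m$ and a smaller $m$-th moment. Every term of (2.4) contains $\mu_m$ exactly once. Thus the model $(b^0,\xi^-)$ has $T<1$.

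By Proposition 1, Lemma 1(i) and continuity, Lemma 1(ii) applies with $s=m$ to

$$
b^*_j=b_j^0+\min(\delta,Lc_j),\qquad\xi^*=(1+\delta)\xi^-,
$$

for some $\delta>0$. For $\beta\ge0$, let $Z_h(\beta)$ be built from $\beta$ and copies of $\xi^*$, and let $z_h(\beta)=\|Z_h(\beta)\|_m$. Then $z_h(b^*)\le Cc_h$.

Differentiating $l$ times in a direction $v\ge0$ marks $l$ steps of a chain and leaves $l+1$ independent pieces. Therefore

$$
\|D^l_vZ_h(\beta)\|_m\le l!\,\|\xi^*\|_m^l\,\big(v^{*l}*z(\beta)^{*(l+1)}\big)_h. \tag{A.2}
$$

Summing the Taylor series at $b^*$ shows that $|z(\beta)|_1\le2|z(b^*)|_1$ whenever $\beta\ge b^*$ and $|\beta-b^*|_1\le\delta_1$, for some $\delta_1\in(0,\delta)$.

For such $\beta$ put $G(\beta)=\sum_h\mathbb E[Z_h(\beta)^m]\le C$, and write $z=z(\beta)$. By Hölder's inequality and (A.2),

$$
D_vG\le C\sum_hz_h^{m-1}(v*z*z)_h,
$$

$$
D_v^2G\le C\sum_hz_h^{m-2}(v*z*z)_h^2+C\sum_hz_h^{m-1}(v*v*z^{*3})_h.
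$$

Use $m\ge2$, Young's inequality and $|v*v|_\infty\le|v|^2$. We obtain $D_vG\le C|v|$ and $D^2_vG\le C|v|^2$. At $\beta=b^*$, the first display also gives $\partial G/\partial\beta_j\le Cc_j$, because only $h\ge j$ contribute.

Finally, regard $T_m(b,\mu)$ as a power series in $b$. For complex $\mu$ with $|\mu_k|\le(1+\delta)\mu_k^0$, its coefficients are bounded in modulus by $C$ times those of $G$. Indeed, $|\mu_k|\le\mathbb E[\xi^{*k}]$ for $k<m$, and $\mu_m$ occurs only once per term. By Cauchy's estimates, the same holds for the first two derivatives in $\mu$ when $|\mu_k|\le(1+\delta/2)\mu^0_k$.

If $|b-b^0|_1<\delta_1$, then $|b_j|\le\beta_j:=b^*_j+|b_j-b^0_j|$. The bounds for $G$ therefore transfer to $T_m$, with directions replaced by their absolute values. If also $0\le b_j\le Lc_j$, then $b\le b^*$, which gives the last assertion. ∎

### A.2 The weighted regression

Every sequence in $\mathcal P$ has a subsequence along which $\omega$ converges, $b\to b^0$ in $\ell^1$, and the law of $\xi_0$ converges weakly together with its first $2m$ moments. The limit is again in $\mathcal P$. It suffices to prove Theorems 2 and 3 along such subsequences. We speak of *Case I* if $T_m(b^0,\mu^0)\le1$, and of *Case II* otherwise. By Fatou's lemma, $\limsup T\le1$ implies Case I. In Case I, $T\to T_m(b^0,\mu^0)$ by Theorem 1.

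For fixed $k$, the quantity $\|\xi_0\|_u\|W_k\|_u$ converges along the subsequence. By Lemma 1, the bound

$$
\|Z_h\|_u\le C_uc_h\qquad\text{for all }h\text{ and all large }n \tag{A.3}
$$

therefore holds whenever $\|S\|_u<\infty$ in the limit model. In Case I this is true for every $u\in(1,2)$, by Proposition 1. In Case II it is true for $u$ close to one, since then $\|\xi_0\|_u\sum_jb_j^0<1$.

We write $A_n\prec a_n$, or $A_n=O_\prec(a_n)$, if $A_n=O_p(n^\delta a_n)$ for every $\delta>0$. In Case I such bounds are obtained by taking $u$ close to 2 and $p$ large. Put

$$
r=q^{-1/2-d}\asymp\sqrt{q/n},\qquad\text{so that}\qquad\sqrt n\,r^2\asymp n^{-d/(2+2d)}.
$$

**Consequences of (A.3).** For $h\ge1$ we have $R_{t+h}=\sum_{i=1}^h(\omega+\sum_{l\ge0}b_{i+l}R_{t-l})\xi_{t+i}Z_{t+i,t+h}$. Hence

$$
\mathbb E[R_{t+h}^u|\mathcal F_t]^{1/u}\le C\Big(1+\sum_{l\ge0}c_{h+l}R_{t-l}\Big). \tag{A.4}
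$$

Let $\rho=\mathbb E[R_t]$, $Y_t=R_t-\rho$ and $\nu_t=R_t-\sigma_t^2$. The $\nu_t$ are martingale differences, and $Y_t=\sum_{h\ge0}g_h\nu_{t-h}$ with $g_h=\mathbb E[Z_h]\le Cc_h$. By (A.1), for deterministic vectors $a_s$,

$$
\mathbb E\Big|\sum_sa_sY_s\Big|_p^u\le C\sum_s|a_s|_p^u. \tag{A.5}
$$

For an interval $\mathcal I$ of $H$ integers, let $F_{\mathcal I}=\max_{0\le k<2H}|\sum_{s\in\mathcal I}Y_se^{\mathrm i\pi ks/H}|$. Let $v$ be supported on an interval of length at most $H$. The discrete Parseval identity and (A.5) give

$$
|v*(Y1_{\mathcal I})|\le|v|\,F_{\mathcal I},\qquad\|F_{\mathcal I}\|_u\le CH^{1/u+1/p}. \tag{A.6}
$$

**Centering.** From now on $w_t=(1,Y_{t-1},\dots,Y_{t-q})'/U_t$, with coordinates indexed by $0,\dots,q$. This multiplies the former $w_t$ by a matrix $\mathsf A$ with $|\mathsf A|^2,|\mathsf A^{-1}|^2\le Cq$. The statistics $\hat b$, $\hat x_t$ and $\hat\phi_t$ are unchanged if we use

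$$
\hat J=\langle ww'\rangle+\Lambda,\qquad\Lambda=\mathsf A\mathsf A'/n,\qquad(Cnq)^{-1}I\le\Lambda\le Cr^2I.
$$

Note that $|w_t|\le Cq^{1+d}\le C\sqrt n$. Put $J=\mathbb E[w_tw_t']$, $\theta=(\rho,b_1,\dots,b_q)'$, $\Delta=\hat\theta-\theta$, and

$$
e_t=\frac1{U_t}\sum_{q<j\le Q}b_jY_{t-j},\qquad x_t=\theta'w_t+e_t,\qquad\bar y_t=x_t\xi_t.
$$

Then $\omega/U_t\le x_t\le C$ and $|e_t|\le C$. In particular, $\mathbb E[x_t^k]\ge1/C$ and $1/\langle x^k\rangle=O_p(1)$, by Jensen's inequality.

**Regular sequences.** Call $f_t$ *regular* if it is a polynomial, of fixed degree and with bounded coefficients, in finitely many ratios $A_t/U_t$. Here $A_t=a_0+\sum_{j=1}^Qa_jY_{t-j}$ has deterministic coefficients with $\max_j|a_j|/c_j\prec1$. Examples are $1/U_t$, $x_t$ and $e_t$.

Let a tilde indicate evaluation on a second trajectory, and put $\Xi_t=|U_t-\tilde U_t|+\sum_A|A_t-\tilde A_t|$. For regular $f$ there is a deterministic $K\prec1$ with

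$$
|f_t|\le K,\qquad|f_t-\tilde f_t|\le\frac{K\,\Xi_t}{\max(U_t,\tilde U_t)}. \tag{A.7}
$$

This is immediate for one ratio and is preserved under sums and products.

**Lemma 2.** *In Case I:*

*(i) $|\mathbb E[f_0Y_{-j}]|\prec c_j$ uniformly in $1\le j\le Q$, for every regular $f$;*

*(ii) $|J_{ij}|\prec c_{i-j}$ uniformly in $0\le i,j\le q$.*

*Proof.* Put $\chi_k=\sigma_k^2+R_k$, which bounds both $|\nu_k|$ and $R_k$. Let $R^\circ$ be the trajectory obtained by setting $\xi_k=0$, so that $R_s-R_s^\circ=R_kZ_{k,s}$ for $s\ge k$. Suppose $|F|\le K$ and $|F(R)-F(\tilde R)|\le\sum_s\ell_s|R_s-\tilde R_s|$. Since $\mathbb E[\nu_kF(R^\circ)]=0$,

$$
|\mathbb E[\nu_kF(R)]|\le\mathbb E\Big[\chi_k\min\Big(2K,\chi_k\sum_{s\ge k}\ell_sZ_{k,s}\Big)\Big]\le CK^{2-u}\Big(\sum_{s\ge k}\ell_sc_{s-k}\Big)^{u-1}. \tag{A.8}
$$

The last step uses $\min(x,y)\le x^{2-u}y^{u-1}$, independence and Jensen's inequality. For $F=f_0$ we may take $\ell_{-j}\prec c_j$. Expanding $Y_{-j}=\sum_hg_h\nu_{-j-h}$ proves (i).

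Part (i) covers row and column zero of $J$. The diagonal is covered by $J_{ii}\le Cn^{2-u}$. For $1\le i<j$, the same expansion reduces (ii) to

$$
\big|\mathbb E[\nu_{-k}Y_{-i}/U_0^2]\big|\le Cn^{2-u}c_{k-i}^{u-1}\qquad(k>i). \tag{A.9}
$$

Let $\circ$ now refer to $\xi_{-k}=0$. Write $\chi=\chi_{-k}$ and $K=C\sqrt n$. Since $U_0\ge U_0^\circ\ge1$,

$$
\Big|\frac{Y_{-i}}{U_0^2}-\frac{Y^\circ_{-i}}{U_0^{\circ2}}\Big|\le\min(K,\chi Z_{-k,-i})+\min(K,|Y^\circ_{-i}|)\min\big(1,2(U_0-U_0^\circ)\big).
$$

Multiply by $\chi$ and take expectations. The first term is bounded as in (A.8).

For the second term, condition on $\mathcal F_{-k}$. By (A.3), the conditional $L^u$ norm of $U_0-U_0^\circ$ is at most $Cc_k\chi$. By (A.4), that of $Y^\circ_{-i}$ is at most $CH$, where $H=1+\sum_{l\ge0}c_{k-i+l}R_{-k-l}$. Hölder's inequality with exponents $u$ and $u/(u-1)$ bounds the term by

$$
C\,\mathbb E[\varphi(\chi)\min(K,H)],\qquad\varphi(x)=x\min(1,c_kx)^{u-1}.
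$$

Both $2\chi-\varphi(\chi)$ and $\min(K,H)$ are non-decreasing functions of the independent $\xi_s$. Their covariance is therefore non-negative, by Harris' inequality. Hence

$$
\mathbb E[\varphi(\chi)\min(K,H)]\le\mathbb E[\varphi(\chi)]\,\mathbb E[H]+2\operatorname{Cov}\big(\chi,\min(K,H)\big).
$$

The first term is at most $Cc_k^{u-1}$. In the second, $\chi-\mathbb E[\chi]=2Y_{-k}-\nu_{-k}$ is a summable combination of the $\nu_s$, and (A.8) applies to $\min(K,H)$ with $\ell_s\le c_{k-i}$. This proves (A.9). ∎

**Lemma 3.** *In Case I, for every regular $f$,*

$$
\text{(i)}\quad|\langle f\rangle-\mathbb E[f_0]|\prec r(\|f_0\|_2+r),\qquad\text{(ii)}\quad|\langle fw\rangle-\mathbb E[f_0w_0]|\prec r.
$$

*Proof.* We apply the coupling method of Wu (2005) to blocks. In this proof, $\lesssim$ hides a factor $Cn^\delta$, where $\delta$ is arbitrarily small for suitable $u$ and $p$.

Partition $\mathbb Z$ into blocks of $q$ consecutive integers. Let $\Psi_l$ be the sum of $f_t$, or of $f_tw_t$, over the times $Q<t\le n$ in block $l$. Let a tilde indicate that the innovations of block $l-k$ are replaced by independent copies. Expand $\Psi_l-\mathbb E[\Psi_l]$ into martingale differences along the blocks. The difference belonging to block $l-k$ has $L^u$ norm at most $\|\Psi_l-\tilde\Psi_l\|_u$. Applying (A.1) for each $k$ gives

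$$
\Big\|\frac1n\sum_l(\Psi_l-\mathbb E[\Psi_l])\Big\|_u\lesssim\frac rq\sum_{k\ge0}\sup_l\|\Psi_l-\tilde\Psi_l\|_u. \tag{A.10}
$$

Resampling a single $\xi_s$ changes $R_t$ by $\sigma_s^2(\xi_s-\tilde\xi_s)Z_{s,t}$. It therefore changes $R_t$, $U_t$ and $A_t$ by $\lesssim c_{t-s}$ in $L^u$. Condition on the innovations outside block $l-k$, reveal those inside one at a time, and apply (A.1). For $k\ge3$ and $t$ in the union $\mathcal I$ of blocks $l-1$ and $l$, this gives

$$
\|R_t-\tilde R_t\|_u+\|\Xi_t\|_u\lesssim q^{1/2}(kq)^{-1-d}=rk^{-1-d}. \tag{A.11}
$$

In (i), the terms $k\le2$ of the sum in (A.10) are at most $2q\|f_0\|_2$. The others are $\lesssim qrk^{-1-d}$, by (A.7) and (A.11). This proves (i), and also coordinate zero of (ii).

For the other coordinates, put $\psi_t=f_t/U_t$, so that $\Psi_l=(\sum_t\psi_tY_{t-j})_{1\le j\le q}$. By (A.6), $\|\Psi_l\|_u\le K\sqrt q\,\|F_{\mathcal I}\|_u\lesssim q$. This handles $k\le2$.

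Let $k\ge3$. By (A.7), $|\psi_t-\tilde\psi_t|\le2K\Xi_t/(U_t\tilde U_t)$. Pairing this difference with the trajectory that has the smaller $U_t$, we get

$$
|\psi_tY_{t-j}-\tilde\psi_t\tilde Y_{t-j}|\le K|R_{t-j}-\tilde R_{t-j}|+2K\Xi_t\Big(\frac{|Y_{t-j}|}{U_t^2}+\frac{|\tilde Y_{t-j}|}{\tilde U_t^2}\Big).
$$

By (A.11), the first term contributes $\lesssim q^{3/2}rk^{-1-d}\le qk^{-1-d}$ to $\|\Psi_l-\tilde\Psi_l\|_u$.

For the second term, consider the matrix $(|Y_{t-j}|/U_t^2)$ with $t$ in block $l$ and $1\le j\le q$. Its sums over $j$ are at most $\rho q+1/c_q$. As $2q\le Q$ for large $n$, its sums over $t$ are at most

$$
\rho q+\sum_{s\in\mathcal I}R_s\Big(1+c_{2q}\sum_{i\in\mathcal I,\,i\le s}R_i\Big)^{-2}\le\rho q+\int_0^\infty\frac{dx}{(1+c_{2q}x)^2}=\rho q+\frac1{c_{2q}}.
$$

By Schur's test its operator norm is at most $Cq^{1+d}$, and likewise on the second trajectory. Also $(\sum_t\Xi_t^2)^{1/2}\le(\sum_t\Xi_t^u)^{1/u}$, whose $L^u$ norm is $\lesssim q^{-d}k^{-1-d}$. So the second term also contributes $\lesssim qk^{-1-d}$. Inserting these bounds in (A.10) proves (ii). ∎

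The next lemma uses the small-ball method (Mendelson, 2015; Simchowitz et al., 2018). For $v=(v_0,\dots,v_q)'$ we write $v_{[h]}=(v_1,\dots,v_h)'$.

**Lemma 4.** *Let (A.3) hold for some $u\in(1,2)$, and put $\vartheta=(2-u)/(2u-2)$.*

*(i) $|v_{[h]}|^2\le Ch^{3\vartheta}\,v'Jv$ for all $v$ and $1\le h\le q$.*

*(ii) If $h$ is fixed, or if $h=q$ and $\vartheta<d$, then*
$$\sup\big\{1/\langle(v'w)^2\rangle:|v|\le n^2,\ |v_{[h]}|\ge1\big\}=O_p(h^{3\vartheta}).$$

*(iii) In Case I, $|J^{-1}|\prec1$ and $|\hat J^{-1}|\prec1$.*

*Proof.* Put $H_t=1+\sum_{l\ge0}c_lR_{t-l}$ and fix $A>1$. We claim that, with $\pi_h=h^{-\vartheta}/C_A$ and $|v_{[h]}|\ge1$,

$$
\mathbb P\big[|v'w_t|\ge\pi_h\,\big|\,\mathcal F_{t-h-1}\big]\ge\pi_h\qquad\text{on }\{H_{t-h-1}\le A\}. \tag{A.12}
$$

We may take $|v_{[h]}|=1$, and we argue conditionally on $\mathcal F_{t-h-1}$. Then $U_tv'w_t$ equals a constant plus

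$$
M=\sum_{k=1}^h\bar v_k\nu_{t-k},\qquad\bar v_k=\sum_{j=1}^kv_jg_{k-j}.
$$

Since $v_k=\bar v_k-\sum_{j<k}b_j\bar v_{k-j}$, we have $1/2\le|\bar v|\le C$. By (A.1) and (A.4), $\|M\|_u\le CAh^{1/u-1/2}$.

On the other hand, $[M]\ge\omega^2\sum_k\bar v_k^2(\xi_{t-k}-1)^2$. By the Paley–Zygmund inequality, this exceeds $1/C$ with probability at least $1/C$. Burkholder's weak-type inequality gives $\mathbb E|M|\ge\kappa$ for a constant $\kappa>0$. For an independent copy $\tilde M$ we have $\mathbb E|M-\tilde M|\ge\kappa$, so by Hölder's inequality

$$
2\,\mathbb P\big[|U_tv'w_t|\ge\kappa/4\big]\ge\mathbb P\big[|M-\tilde M|\ge\kappa/2\big]\ge\Big(\frac{\kappa}{4\|M\|_u}\Big)^{u/(u-1)}\ge\frac{h^{-\vartheta}}{C_A}.
$$

The conditional mean of $U_t$ is at most $CA$. Markov's inequality now gives (A.12) after enlarging $C_A$. Taking $A=2\sup_n\mathbb E[H_0]$ proves (i).

For (ii), cover the set of $v$ by an $n^{-2}$-net of at most $e^{Cq\log n}$ of its points. Center the indicators of $\{|v'w_t|\ge\pi_h\}$ given $\mathcal F_{t-h-1}$. Along each residue class modulo $h$, they are then martingale differences. By Azuma's inequality, their overall average is below $-\pi_h/4$ with probability at most $h\exp(-\pi_h^2n/(Ch))$. Under the stated conditions, this dominates the size of the net.

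With probability at least $1-C/A$, at least half of the times satisfy $H_{t-h-1}\le A$. Recall that $|w_t|\le C\sqrt n$. So with probability at least $1-C/A-o(1)$, every $v$ has $|v'w_t|\ge\pi_h/2$ for a fraction $\pi_h/4$ of the times. This proves (ii).

For (iii), let $|v|=1$. Applying (ii) to $v/|v_{[q]}|$ when $|v_{[q]}|\ge n^{-2}$ gives, uniformly in $v$,

$$
|v_{[q]}|\prec\langle(v'w)^2\rangle^{1/2}+n^{-2}.
$$

By (A.6), $\langle(v'w-v_0/U)^2\rangle\prec|v_{[q]}|^2$. Since $1/\langle U^{-2}\rangle=O_p(1)$, the coordinate $|v_0|$ obeys the same bound as $|v_{[q]}|$. Thus $|\hat J^{-1}|\prec1$. For $J$, use (i) and Lemma 2(ii) in the same way. ∎

We also need a quantitative form of the lemma of Jaffard (1990); see Gröchenig and Klotz (2014). The short proof below uses the localization argument of Sjöstrand (1995).

**Lemma 5.** *Let $K\ge1$, $|J_{ij}|\le Kc_{i-j}$ and $|J^{-1}|\le K$. If $Ja=\gamma$ and $|\gamma_j|\le c_j$, then $|a_j|\le CK^Cc_j$, where $C$ depends only on $d$.*

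*Proof.* Extend vectors by zero to $\mathbb Z$. For an integer $H\geq1$, the functions $\tau_l(j)=(1-|j/H-l|)_+$, $l\in\mathbb Z$, sum to one. Put $a^*=\max_l|\tau_la|/c_l$. Then

$$
|\tau_la|\le K|\tau_l\gamma|+K|J(\tau_la)-\tau_l(Ja)|,\qquad|\tau_l\gamma|\le Cc_l.
$$

The function $\tau_l-\tau_l(\cdot-h)$ is bounded by $\min(1,|h|/H)$. It is supported within distance $H$ of $lH$ or of $lH+h$. Summing over the diagonals of $J$ gives

$$
|J(\tau_la)-\tau_l(Ja)|\le CKa^*\sum_hc_h\min(1,|h|/H)(c_l+c_{l+h/H})\le CKa^*H^{-d}c_l.
$$

For the last step, note that the sum of $c_h\min(1,|h|/H)$ over $kH\le h<(k+1)H$ is at most $CH^{-d}c_k$. Choose $H=\lceil(2CK^2)^{1/d}\rceil$. Then $a^*\le CK$, and $|a_j|\le Ca^*c_{j/H}\le CKH^{1+d}c_j$. ∎

**Lemma 6.** *Let $\bar r=r$ in Case I and $\bar r=q^{-d/2}$ in Case II. For $1\le k\le m$ and $l=1,2$,*

$$
\mathbb E[e_0^2]+\langle|y^k-\bar y^k|^l\rangle+\Delta'\hat J\Delta\prec\bar r^2.
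$$

*Moreover, $y_t\le C\xi_t$ for all $Q<t\le n$, with probability tending to one.*

*Proof.* We have $y_t=\xi_t(x_t+e_t^\infty)$ with $e^\infty_t=\sum_{j>Q}b_jY_{t-j}/U_t$. In both cases $\mathbb E|e_0|+\mathbb E|e_0^\infty|\le Cq^{-d}$. In Case I, (A.5) and $|e_0|\le C$ give

$$
\mathbb E[e_0^2]\le C\,\mathbb E|e_0|^u\le Cq^{1-u(1+d)},\qquad\mathbb E|e_0^\infty|\le CQ^{1/u-1-d}.
$$

Thus $\mathbb E[e_0^2]+\mathbb E|e_0^\infty|\prec\bar r^2$ in either case. Further,

$$
\max_{Q<t\le n}|e_t^\infty|\le CQ^{-d}+L\sum_{s<n}c_{\max(Q,-s)}R_s,
$$

and the right side has mean $o(1)$. When it is at most one, $y_t\le C\xi_t$ and $|y_t^k-\bar y_t^k|^l\le C\xi_t^{kl}|e_t^\infty|$. This proves the claims about $y$.

The normal equations read

$$
\hat J\Delta=\langle wx(\xi-1)\rangle+\langle w(e+y-\bar y)\rangle-\Lambda\theta. \tag{A.13}
$$

For any sequence $f_t$,

$$
\langle wf\rangle'\hat J^{-1}\langle wf\rangle\le\langle f^2\rangle. \tag{A.14}
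$$

Also $\theta'\Lambda\hat J^{-1}\Lambda\theta\le\theta'\Lambda\theta\le Cr^2$. So only the first term of (A.13) remains, and we treat it as in Lai and Wei (1982). Let $V_t=(n-Q)\Lambda+\sum_{Q<s\le t}w_sw_s'$ and $\Sigma_t=\sum_{Q<s\le t}w_sx_s(\xi_s-1)$. Then

$$
\mathbb E[\Sigma_t'V_t^{-1}\Sigma_t|\mathcal F_{t-1}]\le\Sigma_{t-1}'V_{t-1}^{-1}\Sigma_{t-1}+Cw_t'V_t^{-1}w_t,
$$

and $w_t'V_t^{-1}w_t\le\log(\det V_t/\det V_{t-1})$. Summing gives $\mathbb E[\Sigma_n'V_n^{-1}\Sigma_n]\le Cq\log n$. Division by $n-Q$ completes the proof. ∎

### A.3 Proofs of the statistical results

*Proof of Theorem 2.* We are in Case I. Lemmas 4(iii) and 6 give $|\Delta|\prec r$. Hence

$$
|\hat b-b|\prec r,\qquad|\hat b-b|_1\prec q^{-d}. \tag{A.15}
$$

Let $f$ be regular. Lemma 2(i), applied to $f/U$, gives $|\mathbb E[f_0e_0]|\prec\sum_{j>q}c_j^2\le Cr^2$. Also $\|f_0e_0\|_2\prec r$. By Lemma 3(i),

$$
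|\langle fe\rangle|\prec r^2. \tag{A.16}
$$

*Innovation moments.* Put $D_t=\hat\theta'w_t-x_t=\Delta'w_t-e_t$, so that $\langle D^2\rangle\prec r^2$. Since $0\le x_t\le C$, for large $n$ and $2\le k\le m$ we have

$$
|\hat x_t-x_t|\le|D_t|,\qquad|\hat x_t^k-x_t^k-kx_t^{k-1}D_t|\le C(\log n)^kD_t^2.
$$

Together with Lemma 3(ii) and (A.16), this gives

$$
\langle\hat x^k\rangle=\langle x^k\rangle+k\,\mathbb E[x_0^{k-1}w_0]'\Delta+O_\prec(r^2).
$$

The middle term is $O_\prec(r)$ by Lemma 2(i). Using Lemmas 3(i) and 6, we obtain

$$
\hat\mu_k-\mu_k=\frac{\langle x^k(\xi^k-\mu_k)\rangle-k\mu_k\,\mathbb E[x_0^{k-1}w_0]'\Delta}{\mathbb E[x_0^k]}+O_\prec(r^2). \tag{A.17}
$$

In particular, $|\hat\mu-\mu|\prec r$.

*Linear expansion.* Define $\gamma$, $\lambda_k$ and $\Gamma$ as in Step 3 of Algorithm 1, with true values and expectations in place of estimates and averages. By (A.15), $(\hat b,\hat\mu)$ lies in the neighborhood of Theorem 1 with probability tending to one. That theorem bounds the Taylor remainder by $O_\prec(r^2)$. It also gives $\sum_{j>q}b_j\,\partial T_m/\partial b_j\le Cr^2$. With (A.17), it follows that

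$$
\hat T_n-T=\Gamma'\Delta+\sum_{k=2}^m\lambda_k\langle x^k(\xi^k-\mu_k)\rangle+O_\prec(r^2).
$$

Theorem 1 and Lemma 2(i) give $|\Gamma_j|\prec c_j$. Put $a=J^{-1}\Gamma$ and $\phi_t=a'w_t$. By Lemmas 2(ii), 4(iii) and 5, $|a_j|\prec c_j$, so $\phi$ is regular. As $\Gamma=\mathbb E[\phi_0w_0]$, Lemma 3(ii) yields

$$
|\hat Ja-\Gamma|\prec r. \tag{A.18}
$$

By (A.13), (A.16) and Lemma 6,

$$
\Gamma'\Delta=a'\hat J\Delta+O_\prec(r^2)=\langle\phi x(\xi-1)\rangle+O_\prec(r^2).
$$

Therefore

$$
\hat T_n-T=\langle\zeta\rangle+o_p(n^{-1/2}),\qquad\zeta_t=\phi_tx_t(\xi_t-1)+\sum_{k=2}^m\lambda_kx_t^k(\xi_t^k-\mu_k).
$$

*Limit distribution.* The $\zeta_t$ are martingale differences. Put $\varsigma_n^2=\mathbb E[\zeta_0^2]$. Fix $u$ with $3\vartheta/2<d$. Lemma 4(i) gives, for all $v$,

$$
|\gamma'v|\le C\sum_jc_jj^{3\vartheta/2}(v'Jv)^{1/2}\le C(v'Jv)^{1/2}.
$$

By Cauchy–Schwarz, $|\mathbb E[x_0^{k-1}w_0]'v|$ obeys the same bound. Taking $v=a$ shows that $\mathbb E[\phi_0^2]=\Gamma'a\le C$. Hence $\varsigma_n\le C$, which proves the first assertion.

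Since $\partial T_m/\partial\mu_m=T/\mu_m$, Assumption 2 gives

$$
\varsigma_n^2\ge L^{-1}\lambda_m^2\,\mathbb E[x_0^{2m}]\ge L^{-1}(T/\mu_m)^2.
$$

The conditional variance $\mathbb E[\zeta_t^2|\mathcal F_{t-1}]$ is regular. Its average is $\varsigma_n^2+o_p(1)$ by Lemma 3(i). Also $\mathbb E|\zeta_0|^{2+\delta}\prec1$ for $\delta=1/(2mL)$, so Lyapunov's condition holds. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the normal limit.

*Variance estimation.* Applying (A.1) with exponent $1+\delta/2$ shows that $\langle\zeta^2\rangle=\varsigma_n^2+o_p(1)$. It remains to prove $\langle(\hat\zeta-\zeta)^2\rangle=o_p(1)$.

By Theorem 1, $|\hat\gamma-\gamma|+|\hat\lambda_k-\lambda_k|\prec r$. By Lemma 3(ii) and (A.18), $\hat\Gamma-\hat Ja$ is the sum of a vector of norm $O_\prec(r)$ and

$$
-\sum_kk\hat\lambda_k\hat\mu_k\langle(\hat x^{k-1}-x^{k-1})w\rangle.
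$$

Lemma 4(iii) and (A.14) then give

$$
\langle(\hat\phi-\phi)^2\rangle\le(\hat\Gamma-\hat Ja)'\hat J^{-1}(\hat\Gamma-\hat Ja)\prec r^2.
$$

Since $\mathbb E[\xi_0^4]\le C$, we have $\max_t(y_t-\hat x_t)^2=O_p(\sqrt n)$. So $\langle(\hat\phi-\phi)^2(y-\hat x)^2\rangle\prec\sqrt n\,r^2$, which vanishes. The other terms of $\hat\zeta-\zeta$ arise from replacing $y,\hat x,\hat\lambda_k,\hat\mu_k$ by $\bar y,x,\lambda_k,\mu_k$. Their mean squares are $O_\prec(r^2)$ by Lemma 6 and the bounds above. ∎

*Proof of Theorem 3.* In Case I, monotonicity of (2.4), Theorem 1 and (A.15) give

$$
T_m(\check b,\hat\mu)\le T_m\big((|\hat b_j|)_j,\hat\mu\big)\le T+O_\prec(r).
$$

In (i) and (ii), the second event in (4.1) therefore has vanishing probability. Along a subsequence on which $T$ has a limit below one, $\hat T_n<1$ with probability tending to one. If $T\to1$, Theorem 2 applies. This proves (i) and (ii). It also proves (iii) in Case I, where necessarily $T\to1$.

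In Case II, Lemma 6 gives $\langle(\hat x-x)^2\rangle\prec q^{-d}$, hence $\langle\hat x^k-x^k\rangle\overset p\to0$. It also gives $\langle y^k-\mu_kx^k\rangle\overset p\to0$. Thus $\hat\mu\overset p\to\mu^0$.

Moreover, $|\Delta|^2\le Cnq\,\Delta'\hat J\Delta=o_p(n^2)$. Fix $h$ and $\delta>0$. On the event $|\Delta_{[h]}|\ge\delta$, Lemma 4(ii) applied to $\Delta/\delta$ bounds $\Delta'\hat J\Delta$ away from zero in probability. By Lemma 6, this event has vanishing probability. So $\hat b_j\overset p\to b_j^0$ for every $j$.

Some finite partial sum of (2.4) at $(b^0,\mu^0)$ exceeds one, and all terms of $T_m(\check b,\hat\mu)$ are non-negative. The second event in (4.1) therefore has probability tending to one. ∎

*Proof of Proposition 2.* The Kullback–Leibler divergence of $N(0,s)$ from $N(0,\tilde s)$ is $k(s/\tilde s)$, where $k(x)=(x-1-\log x)/2$. In both parts we generate the two presamples from the same innovations and condition on them. This can only increase the divergence between the two samples.

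(i) For ARCH(1), $T=\mu_mb_1^m$. Compare $b_1=\mu_m^{-1/m}$ with $\tilde b_1=b_1+o(n^{-1/2})\geq b_1$, taking $\omega=1$ in both models. The first observation contributes at most $\mathbb E[\tilde\sigma_1^2-\sigma_1^2]/2\to0$. Each later one contributes at most $C(\tilde b_1-b_1)^2$, since the variance ratio lies in $[b_1/\tilde b_1,1]$. By Pinsker's inequality, the total variation distance tends to zero.

(ii) Compare i.i.d. standard normal returns with the Gaussian model $b_j=H^{-1-d}1\{j\le H\}$, $\omega=1-H^{-d}$. For large $H$, the latter lies in $\mathcal P$ and has $\rho=1$, $\sigma_t^2\ge1/2$ and $\|\xi_0\|_m\sum_jb_j\le1/2$. By Minkowski's inequality $\|R_t\|_m\le C$, so $T<1$. Orthogonality of the $\nu_t$ gives

$$
\mathbb E[k(\sigma_t^2)]\le C\,\mathbb E[(\sigma_t^2-1)^2]\le C|b|^2=CH^{-1-2d}.
$$

Take $H=\lceil C_1n^{1/(1+2d)}\rceil$ with $C_1$ large. The divergence, and hence the total variation distance, is then at most $1/2$. The two values of $\sum_jb_j$ differ by $H^{-d}$. Any estimator therefore errs by at least $H^{-d}/2$ with probability at least $1/4$ under one of the two models. ∎
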